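# Event-triggered flocking of Lagrangian systems: a corrected theorem with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aranda-Escolástico, Colombo and Guinaldo stated that their event-triggered controller makes a connected network of Lagrangian agents flock for all positive gains and all triggering parameters in $(0,1)$. We show that this statement is false, and give a short proof of a corrected one. Collision avoidance between neighbours holds in the stated generality. Velocity alignment holds along solutions defined for all time, provided that the two control gains have the same ratio for every agent and the sampling errors satisfy an asymptotic bound. Neither proviso can be dropped, and under the first the second is necessary. For proportional gains, a small change of the trigger enforces the bound and excludes Zeno behaviour.

**Index Terms.** Event-triggered control, flocking, Lagrangian systems.

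## I. Introduction

A flock, in the sense of Reynolds [2], is a group whose members stay together, avoid collisions and match their velocities. Tanner, Jadbabaie and Pappas [3] obtained this behaviour for double integrators by adding a velocity consensus term to a potential force, with the total energy as a Lyapunov function.

The consensus term calls for continuous communication, which event-triggered control replaces by occasional broadcasts. For single integrators, thresholds computed from broadcast values alone appear in [4], [5]; see the survey [6]. A threshold that can vanish may produce infinitely many events in finite time, known as Zeno behaviour [6], [7]. A standard remedy is an exponentially decaying term [8], used for Euler–Lagrange agents in [9].

The closest work to ours is that of Aranda-Escolástico, Colombo and Guinaldo [1]. Their Theorem 1 asserts that Lagrangian agents with event-triggered velocity broadcasts achieve stable flocking for all positive gains and all triggering parameters in $(0,1)$. Their argument first shows that an energy decreases. It then infers that the broadcast velocities align, and from this that the sampling errors vanish. However, the energy computation is invalid for general gains, the first inference concerns discontinuous signals and is not justified, and the second inference is false.

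**The theorem of [1] cannot be proved as stated: we give two counterexamples.** Our main contribution is a short proof of its collision-avoidance claim in full, and of its alignment claim under two additional hypotheses. These are proportional gains, (G), and an asymptotic error bound, (E). Under (G), the bound (E) is also necessary, so the proof covers every solution for which the claim of [1] is true. We know of no earlier complete proof or correction.

The alignment proof consists of one energy estimate and one averaging inequality. The energy estimate is that of [1], with corrected weights. The averaging inequality is the one in Farkas and Wegner's direct proof of Barbălat's lemma [10]. The simplification comes from applying it to the true velocities, which are Lipschitz. No limit of a discontinuous signal has to be established, so both inferences above are bypassed.

Section II describes the problem. Section III contains the main theorem, its converse and a Zeno-free trigger. Section IV gives the counterexamples.

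## II. Background and problem formulation

### A. Graph theory

The agents are the vertices of a fixed, connected, undirected graph $\mathbb G=(\mathcal N,\mathcal E)$, where $\mathcal N=\{1,\dots,s\}$ and $s\ge2$. The set of neighbours of $i$ is $\mathcal N_i$. A sum over $\mathcal E$ counts each edge once.

### B. Agent dynamics

Agent $i$ has position $q_i\in\mathbb R^d$ and velocity $v_i=\dot q_i$, and obeys
$$
M_i(q_i)\dot v_i+C_i(q_i,v_i)v_i=F_i. \tag{1}
$$
As in [1], the coefficients are smooth and satisfy:

- **(P1)** $M_i$ is symmetric, with eigenvalues between two positive constants.
- **(P2)** $\dot M_i-2C_i$ is skew-symmetric.
- **(P3)** $\|C_i(q_i,v_i)\|\le\zeta_i\|v_i\|$ for a constant $\zeta_i$.

The further assumption of [1] on $\dot C_i$ is not needed.

### C. Problem formulation

Each agent senses the relative positions of its neighbours continuously. It broadcasts its velocity only at event times $0=t_0^i<t_1^i<\cdots$. For $t_k^i\le t<t_{k+1}^i$, its broadcast velocity and sampling error are
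$$
w_i(t)=v_i(t_k^i),\qquad e_i(t)=w_i(t)-v_i(t).
$$

A *solution* on $[0,T)$ starts with no two neighbours at the same position and has finitely many events in each compact subinterval. It is *complete* if $T=\infty$.

A complete solution achieves *stable flocking* if the edge potentials introduced below stay bounded, the distances between neighbours have a positive lower bound, and $v_i-v_j\to0$ for all $i,j$. These are the conclusions drawn in the proof of [1, Theorem 1].

## III. Controller design

Each edge carries a smooth potential $V_{ij}=V_{ji}:(0,\infty)\to[0,\infty)$, evaluated at $\|q_i-q_j\|$, such that:

- **(V1)** $V_{ij}(\rho)\to\infty$ as $\rho\to0$.
- **(V2)** $V_{ij}$ attains its minimum at exactly one point.
- **(V3)** $V_{ij}'(\rho)$ stays bounded as $\rho\to\infty$.

Our proofs do not use (V2), but our counterexamples satisfy it. Put
$$
y_i=\sum_{j\in\mathcal N_i}(w_i-w_j),\qquad
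D_i=\sum_{j\in\mathcal N_i}\|w_i-w_j\|^2,\qquad
D=\sum_iD_i .
$$
The controller of [1], with gains $\alpha_i,\beta_i>0$, is
$$
F_i=-\alpha_i\sum_{j\in\mathcal N_i}\nabla_{q_i}V_{ij}-\beta_iy_i. \tag{2}
$$
The trigger of [1] makes agent $i$ broadcast whenever it would otherwise violate
$$
\|e_i\|\le\theta_i:=\frac{\sigma_iD_i}{2\|y_i\|},\qquad 0<\sigma_i<1. \tag{3}
$$
Agents that cross their thresholds at the same instant broadcast together. We set $\theta_i=0$ if $D_i=0$, and $\theta_i=\infty$ if $y_i=0$ and $D_i>0$. Theorem 1 and Examples 1 and 2 do not depend on these two values. Write $\sigma=\max_i\sigma_i<1$.

The two additional hypotheses are:

- **(G)** There is $\kappa>0$ such that $\beta_i=\kappa\alpha_i$ for all $i$.
- **(E)** There are a constant $K\ge0$ and a function $\delta(t)\to0$ such that $\|e_i(t)\|\le K\sqrt{D(t)}+\delta(t)$ for all $i$ and $t$.

Condition (G) allows arbitrary $\beta_i>0$, for instance with $\alpha_i=\beta_i$. Condition (E) can be enforced by capping $\theta_i$ with any function that tends to zero, however slowly.

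**Theorem 1.** *Assume (P1)–(P3), (V1) and (V3). Consider a solution of (1)–(2) on $[0,T)$ that satisfies (3).*

*(a) For all positive gains, the distances between neighbours are bounded away from zero on every bounded part of $[0,T)$.*

*(b) Under (G), they are bounded away from zero on all of $[0,T)$. Moreover, the potentials, velocities and accelerations are bounded, and $\int_0^TD\,dt<\infty$.*

*(c) Under (G) and (E), if the solution is complete, it achieves stable flocking.*

*Proof.* Let
$$
H=\sum_{\{i,j\}\in\mathcal E}V_{ij}+\sum_i\frac{v_i^\top M_iv_i}{2\alpha_i}\ \ge0 .
$$
This function is continuous in time. By (P2), the derivative of $\frac12v_i^\top M_iv_i$ between events is $v_i^\top F_i$. The potential terms therefore cancel, leaving
$$
\dot H=-\sum_i\frac{\beta_i}{\alpha_i}\,v_i^\top y_i. \tag{4}
$$

(a) Each $w_j$ is a past value of $v_j$. Hence (4) and (P1) give $\dot H(t)\le c\max_{[0,t]}H$ for a constant $c$. Gronwall's inequality, applied to this maximum, gives $H(t)\le H(0)\exp(ct)$. The claim follows from (V1).

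(b) Grouping terms by edges gives $\sum_iw_i^\top y_i=D/2$. Substituting $v_i=w_i-e_i$ in (4) and using (3),
$$
\dot H\le-\frac\kappa2D+\kappa\sum_i\|e_i\|\|y_i\|\le-\frac\kappa2(1-\sigma)D. \tag{5}
$$
So $H$ is bounded and $D$ is integrable. The bound on $H$ bounds every $V_{ij}$ and $v_i$, and hence every $w_i$. By (V1), neighbours stay a fixed distance apart, so the forces (2) are bounded by (V3). Now (1), (P1) and (P3) give $\|\dot v_i\|\le\ell$ for a constant $\ell>0$.

(c) On an edge $\{i,j\}$, the function $g=\|v_i-v_j\|$ is $2\ell$-Lipschitz, and $g\le(1+2K)\sqrt D+2\delta$ by (E). For every $h>0$, the Cauchy–Schwarz inequality gives
$$
g(t)\le\ell h+\frac1h\int_t^{t+h}g
\le\ell h+(1+2K)\Big(\frac1h\int_t^\infty D\Big)^{1/2}+2\sup_{\tau\ge t}\delta(\tau).
$$
Letting $t\to\infty$ and then $h\to0$ shows that $g\to0$. Connectedness extends this to all pairs of agents. $\square$

The main proof is now complete. The next result shows that, under (G), assuming (E) loses nothing.

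**Theorem 2.** *In the setting of Theorem 1, assume (G) and let the solution be complete. Then $w_i-w_j\to0$ for all $i,j$. Moreover, the following are equivalent: stable flocking; $e_i\to0$ for all $i$; condition (E).*

*Proof.* Let $c(t)$ and $r(t)$ be the centre and radius of the smallest closed ball containing $w_1(t),\dots,w_s(t)$. Let $I(t)$ be the nonempty set of indices with $\|w_i-c\|=r$. The points indexed by $I(t)$ lie in no ball of smaller radius. Otherwise, moving $c$ slightly towards the centre of that ball would bring all $s$ points to distance less than $r$.

For $i\in I(t)$, expanding $\|w_j-c\|^2\le\|w_i-c\|^2$ gives
$$
\|w_i-w_j\|^2\le2(w_i-w_j)^\top(w_i-c).
$$
Summing over $j\in\mathcal N_i$ yields $D_i\le2r\|y_i\|$. By (3),
$$
\|e_i(t)\|\le\sigma r(t)\qquad(i\in I(t)). \tag{6}
$$

For $\tau>0$, the value $w_i(t+\tau)$ is either $w_i(t)$ or a value of $v_i$ on $[t,t+\tau]$. For $i\in I(t)$, it is thus within $\sigma r(t)+\ell\tau$ of $w_i(t)$. So the points $w_i(t)$, $i\in I(t)$, lie in a ball of radius $r(t+\tau)+\sigma r(t)+\ell\tau$, and therefore
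$$
(1-\sigma)r(t)\le r(t+\tau)+\ell\tau .
$$
Connectedness gives $r\le s\sqrt D$, so $r\in L^2$ by Theorem 1(b). Averaging over $\tau\in[0,h]$ as before shows that $r\to0$. This is the first claim.

If the solution flocks, then $e_i-e_j=(w_i-w_j)-(v_i-v_j)\to0$ for all $i,j$. Also $\min_i\|e_i\|\to0$ by (6), so every $e_i\to0$. This implies (E) with $K=0$. Finally, (E) implies flocking by Theorem 1(c). $\square$

Completeness is not automatic, as Example 3 will show. To secure it together with (E), we move the norm in (3) inside the sum and add an offset of the kind used in [8], [9]. The trigger now enforces
$$
\|e_i\|\le\theta_i^*+\varepsilon\exp(-t),\qquad
\theta_i^*=\frac{\sigma_iD_i}{2\sum_{j\in\mathcal N_i}\|w_i-w_j\|}, \tag{7}
$$
with $\theta_i^*=0$ if $D_i=0$. This rule uses only local data and no model parameters.

**Corollary 1.** *Assume (P1)–(P3), (V1), (V3) and (G), and use (2) with the trigger (7), where $0<\sigma_i<1$. If $\varepsilon=0$, every complete solution achieves stable flocking. If $\varepsilon>0$, every initial state without coinciding neighbours gives a complete solution, which achieves stable flocking.*

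*Proof.* We have $\theta_i^*\le\theta_i$ and $\theta_i^*\le\frac12\sqrt{D_i}$. Thus (E) holds, and the case $\varepsilon=0$ follows from Theorem 1.

Let $\varepsilon>0$. Since $\sum_i\|y_i\|\le s\sqrt D$, estimate (5) becomes
$$
\dot H\le-\frac\kappa2(1-\sigma)D+\kappa s\varepsilon\exp(-t)\sqrt D
\le-\frac\kappa4(1-\sigma)D+\frac{\kappa s^2\varepsilon^2}{1-\sigma}\exp(-2t).
$$
So $H$ is bounded and $D$ is integrable on the maximal interval of existence. The proofs of (b) and (c) use (3) only through these two facts. In particular, $\|\dot v_i\|\le\ell$.

A broadcast by agent $i$ at time $t>0$ requires an error of at least $\varepsilon\exp(-t)$. It therefore comes at least $\varepsilon\exp(-t)/\ell$ after that agent's previous broadcast. On a bounded time interval there are thus finitely many events, and the state stays in a compact set on which neighbours are separated. Hence the solution extends to $[0,\infty)$, and the proof of (c) applies. $\square$

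## IV. Counterexamples

All three examples use the controller (2) and the original trigger (3). The mass matrices are constant, $C_i=0$, and (V1)–(V3) hold, so the assumptions of [1] are met.

### Example 1: condition (E) cannot be dropped

Take four agents in $\mathbb R^2$, joined by all edges except $\{3,4\}$. Let $M_i=\operatorname{diag}(2,1)$, $\alpha_i=\beta_i=1$, and $\sigma_i=\sigma$ for any $\sigma\in(0,1)$.

On every edge use a potential satisfying (V1)–(V3) that equals $\frac12(\rho-1)^2$ on $[\frac12,\frac32]$ and is constant on $[2,\infty)$. The potential simulated in [1] is also constant at large distances.

We construct a solution of the form
$$
q_1=(\rho/2,\eta),\quad q_2=(-\rho/2,\eta),\quad q_3=(X,Y),\quad q_4=(-X,Y).
$$
Initially $\rho=\frac32$, $X=3$ and $\eta=Y=0$. Agents 1 and 2 start at rest, and $(\dot X,\dot Y)=(1,\sigma/4)$.

Suppose for now that agents 1 and 2 never broadcast after time $0$, and that only the edge $\{1,2\}$ exerts a potential force. We compute the resulting motion and then verify both suppositions.

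*Agents 3 and 4.* We have $w_1=w_2=0$. Write $w_3=(a,b)$ and $w_4=(-a,b)$. Then $\dot v_3=-(a,2b)$ and $\theta_3=\frac\sigma2\sqrt{a^2+b^2}$, and agent 4 is the mirror image. Both next broadcast after the time
$$
\tau=\frac\sigma2\sqrt{\frac{a^2+b^2}{a^2+4b^2}}\in\Big[\frac\sigma4,\frac\sigma2\Big].
$$
At that event $(a,b)$ becomes $((1-\tau)a,(1-2\tau)b)$. Since $0<1-2\tau\le(1-\tau)^2$, at all times
$$
a,b>0,\qquad b/a^2\le\sigma/4,\qquad \dot X>0,\qquad 0<\dot Y\le\sigma/4 .
$$

*Agents 1 and 2.* Here $y_1=y_2=(0,-2b)$, so
$$
\theta_1=\theta_2=\frac{\sigma(a^2+b^2)}{2b}\ge2 .
$$
Their equations of motion are $\ddot\rho=1-\rho$ and $\ddot\eta=2b=-\ddot Y$. Hence $\rho=1+\frac12\cos t$ and $\dot\eta=\sigma/4-\dot Y$.

*Verification.* For $i=1,2$ we obtain $\|e_i\|=\|v_i\|\le\frac12<\theta_i$, so these agents never broadcast again. Every edge other than $\{1,2\}$ has length at least $3-\frac34>2$, so it exerts no potential force.

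This is a complete solution, with events at least $\sigma/4$ apart and no vanishing denominator in (3). Condition (G) holds, yet
$$
v_1-v_2=\big(-\tfrac12\sin t,\,0\big)\not\to0 .
$$

### Example 2: condition (G) cannot be dropped

Take three unit masses in $\mathbb R^2=\mathbb C$ on the path $1-2-3$. Let
$$
(\alpha_1,\alpha_2,\alpha_3)=(6/11,\,6,\,p),\qquad(\beta_1,\beta_2,\beta_3)=(1,3,1),
$$
where $p$ will be close to $48$. On both edges use a potential $V$ satisfying (V1)–(V3) whose only critical point is $1$. Choose it with $V'(\rho)=11\rho$ on $[2,3]$, $V'(\rho)=\rho$ on $[4,6]$, and $V'\ge1$ on $[2,\infty)$.

For $j=1,3$, put $z_j=q_j-q_2$ and $u_j=w_j-w_2$. While $2<|z_1|<3$ and $4<|z_3|<6$, the dynamics are linear:
$$
\ddot q_1=-6z_1-u_1,\qquad
\ddot q_2=66z_1+6z_3+3(u_1+u_3),\qquad
\ddot q_3=-pz_3-u_3. \tag{8}
$$
We first find a rotating solution of (8) in which all agents broadcast at the times $kh$, $k=0,1,\dots$. We then choose the $\sigma_i$ so that (3) generates exactly these times.

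*A rotating solution.* For $x=(z_1,z_3,\dot z_1,\dot z_3)$, system (8) gives $\dot x=A_px+Bx(kh)$ on $[kh,(k+1)h)$, where $B$ collects the terms in $u_1,u_3$. The map $x(kh)\mapsto x((k+1)h)$ is $I+hG(p,h)$, where
$$
G(p,h)=\Big(\int_0^1\exp(\tau hA_p)\,d\tau\Big)(A_p+B).
$$
The characteristic polynomial of $G(p,0)$ is
$$
\chi_p(\lambda)=(\lambda^2+4\lambda+72)(\lambda^2+4\lambda+p+6)-(3\lambda+6)(3\lambda+66).
$$
In particular, $\chi_{48}=(\lambda^2+36)(\lambda^2+8\lambda+97)$. So $6\mathrm i$ is a simple eigenvalue of $G(48,0)$. An eigenvector $x_0$ is given by
$$
z_1=2+\mathrm i,\qquad z_3=-5+\mathrm i,\qquad \dot z_j=6\mathrm i\,z_j .
$$

This eigenvalue and eigenvector extend smoothly to $(p,h)$ near $(48,0)$. Call the eigenvalue $\lambda(p,h)$. Differentiating $\chi_p(\lambda)=0$ gives
$$
\partial_p\lambda(48,0)=-\frac{36+24\mathrm i}{12\mathrm i\,(61+48\mathrm i)}=\frac{22+279\,\mathrm i}{6025}.
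$$
The real part is nonzero. By the implicit function theorem, the equation $2\operatorname{Re}\lambda+h|\lambda|^2=0$ has a solution $p(h)$ for small $h>0$, with $p(h)\to48$ as $h\to0$. For this $p$, the number $\mu=1+h\lambda$ has modulus one.

Start from the corresponding eigenvector, with any $q_2(0)$ and $v_2(0)$. Then $x(t+h)=\mu x(t)$, and $x(t)\to x_0$ uniformly on $[0,h]$ as $h\to0$. For small $h$, the quantities $|z_1|$, $|z_3|$ and $|\dot z_1|$ therefore stay close to $\sqrt5$, $\sqrt{26}$ and $6\sqrt5$ for all time. Thus (8) remains valid, and the velocities do not align.

*The trigger.* As $h\to0$, the three accelerations on $[0,h)$ tend uniformly to the nonzero numbers $-6-18\mathrm i$, $66+18\mathrm i$ and $246-18\mathrm i$. So for small $h$, each $|v_i(t)-v_i(0)|$ is $O(h)$ and increases at a positive rate on $(0,h]$.

The numbers $c_i=D_i/(2|y_i|)$ are constant in time, since $|\mu|=1$. They have positive finite limits as $h\to0$, because $\dot z_1$, $\dot z_3$ and $\dot z_1+\dot z_3$ are nonzero at $x_0$. Set
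$$
\sigma_i=|v_i(h)-v_i(0)|/c_i ,
$$
which lies in $(0,1)$ for small $h$. All three errors then first cross their thresholds at time $h$. On each later interval the errors are multiplied by a power of $\mu$, so the events occur exactly at the times $kh$.

This solution is complete and does not flock. It satisfies (E), because the errors are bounded and $D$ is a positive constant.

### Example 3: solutions need not be complete

Take two unit masses on a line, with unit gains, $\sigma_1=\sigma_2=\sigma$, and the potential of Example 2. Put $z=q_1-q_2$ and $u=w_1-w_2$, and start from $z=2$, $\dot z=1$.

By (3), $|\dot z-u|\le\sigma|u|$. As long as $\dot z>0$, we therefore have
$$
u>0,\qquad \dot z\ge(1-\sigma)u,\qquad \ddot z=-2V'(z)-2u\le-2 .
$$
Along a complete solution, $\dot z$ would have a first zero $t_*\le\frac12$. But $u$ would take only finitely many values on $[0,t_*)$, all positive. This would keep $\dot z$ bounded away from zero there, a contradiction.

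So the exclusion of Zeno behaviour in [1, Corollary 1] also fails. This zero-crossing mechanism is known for other triggers [6], [7], [9].

## V. Conclusions

The controller of [1] prevents collisions between neighbours for all positive gains, but it need not align their velocities, even for identical agents with equal gains. For proportional gains, a complete solution flocks exactly when its sampling errors tend to zero. Sufficiency follows from one energy estimate and one averaging inequality. With proportional gains and the trigger (7) with a positive offset, flocking without Zeno behaviour holds from every initial state in which neighbours are separated. We have not characterised the non-proportional gains for which alignment still holds.
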